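# Subexponential-Time Learning in Earth Mover's Distance from Positive Examples with an Unknown Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

A *skeleton* for a random string of length $n$ is a binary tree whose leaves are the positions of the string, in any order. Its *width* is the largest mutual information between the letters below a node and the remaining letters. We show that every distribution with a skeleton of width $n^{o(1)}$, over an alphabet of size $\exp(n^{o(1)})$, can be learned from random strings in time $\exp(n^{o(1)})$. The skeleton is the same for all strings, but it is unknown to the learner. The output is a generator which can be coupled with the target so that the expected fraction of differing letters is at most any fixed $\varepsilon>0$. The bound $n^{o(1)}$ on the width is necessary for this running time.

The result covers latent tree models with polynomially many states and unknown topology, with no assumption on their probabilities. It also implies that every stochastic context-free grammar of polynomial size in Chomsky normal form is learnable in the same time from random structural examples of length $n$, up to an $\varepsilon$ fraction of brackets and letters.

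## 1 Introduction

We study how much a learner of positive examples must be told about their structure. Context-free languages cannot be identified from positive strings [9]. Sakakibara [16] overcame this by making two assumptions: the grammar is in a special form, called reversible, and each example comes with its unlabelled derivation tree. He contrasted such structural information with random sampling, which does not by itself enlarge the identifiable classes [2]. This suggests a question. If the examples are random, is it enough that a structure *exists*, without being shown and without having a special form?

In a derivation, a phrase depends on its context only through one nonterminal. We keep just this property. We assume a fixed but unknown tree on the positions, in which every phrase has little mutual information with its context. Phrases need not be contiguous, and no hidden states are assumed.

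Some tolerance for error is unavoidable. In variation distance, even a hidden Markov model with known variable order can encode parity with noise [10, 12]. We therefore use the earth mover's distance, which counts the fraction of letters that must be changed to turn generated strings into true ones.

Our main result (Theorem 13) is that, for every integer $L\ge1$, distributions on $\Sigma^n$ of width at most $b$, where $b\ge1$, are learnable to accuracy $\varepsilon$ in time

$$\exp\big(n^{c/L}\,\beta^{c^L}\big),\qquad \beta=\max\{200,\ b\log_2 n,\ \ln|\Sigma|,\ 1/\varepsilon\},$$

where $c$ is an absolute constant. This is $\exp(n^{o(1)})$ whenever $\beta=n^{o(1)}$. Conversely, width $b\le n/10$ requires $\Omega(e^b)$ examples. To our knowledge, no $\exp(n^{o(1)})$ bound was known even for latent trees with a constant number of states, arbitrary transition matrices and unknown topology.

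The algorithm never finds the skeleton. It replaces the string by a much shorter one from which the original can be approximately regenerated. The central point is that this can be done so that the shorter string again has small width, although the algorithm does not know the structure it is preserving.

There are three limitations. The running time is not polynomial. Generated strings are close to the target on average, and need not belong to its support. For general context-free grammars, whose trees vary from sentence to sentence, we still use structural examples (Theorem 15), but we need neither reversibility nor any condition on the rule probabilities.

## 2 Basic Definitions

All random variables take finitely many values, and entropies are in nats. We write $\mathcal L(U\mid V)$ for a conditional law and $\mathrm{TV}$ for variation distance. For a random string $Y=(Y_1,\dots,Y_n)$ and sets of positions $A,A',Z$, we abbreviate $H(Y_A)$ to $H(A)$ and $I(Y_A;Y_{A'}\mid Y_Z)$ to $I(A;A'\mid Z)$.

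We use the chain rule, the data processing inequality and the following standard facts (see [7] for background).

- Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(\mathcal L(U\mid T,V),\mathcal L(U\mid T))\le\sqrt{I(U;V\mid T)/2}$.
- For laws $\nu,\nu'$ and any function $f$, we have $\mathbb E_{\nu'}f\le \mathrm{KL}(\nu'\|\nu)+\ln\mathbb E_\nu e^f$.
- If two laws on $M$ points are within variation distance $\tau\le1/2$, their entropies differ by $O(\tau\ln(M/\tau))$.

**Definition** The distance $d(x,y)$ between two strings of equal length is the fraction of positions at which they differ. The *earth mover's distance* $\bar d(\mu,\nu)$ is the minimum of $\mathbb E\,d(X,X')$ over all couplings of $X\sim\mu$ and $X'\sim\nu$.

The metric $\bar d$ is jointly convex and is at most $\mathrm{TV}$. By linear programming duality, it is the maximum of $\mathbb E_\mu f-\mathbb E_\nu f$ over functions $f$ which are 1-Lipschitz for $d$. Such an $f$ may be taken to have values in $[0,1]$.

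The next lemma is Marton's coupling [11].

**Lemma 1** *Let a string $U$ of length $p$ be divided into parts $U_1,U_2,\dots$ of lengths $p_1,p_2,\dots$. Let $Q_k(V)$ be a law for the $k$th part which depends on a variable $V$. Then*

$$\mathbb E\,\bar d\Big(\mathcal L(U\mid V),\bigotimes_k Q_k(V)\Big)\le\sum_k\frac{p_k}{p}\,\mathbb E\,\bar d\big(\mathcal L(U_k\mid V,U_{<k}),Q_k(V)\big).$$

*Proof.* Given $V$, draw pairs $(U_k,U'_k)$ successively from optimal couplings of $\mathcal L(U_k\mid V,U_{<k})$ and $Q_k(V)$. Whatever the earlier pairs are, $U'_k$ has law $Q_k(V)$. Hence $U'$ has the product law. Q.E.D.

## 3 Approximate Identification

The learner receives independent examples from an unknown law $\mu$ on $\Sigma^n$. It receives no negative examples and asks no queries. As in [10], its output is a *generator*, that is, a randomized program which produces strings without further access to examples.

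**Definition** An algorithm *learns* a class of laws *to accuracy $\varepsilon$ in time $T$* if, for each $\mu$ in the class, it outputs within time $T$, with probability at least $9/10$, a generator whose law $\nu$ satisfies $\bar d(\mu,\nu)\le\varepsilon$. The generator must run in expected time at most $T$.

Here $\nu$ is the law of the generator after the sample has been fixed. Replaying stored examples therefore fails even for the uniform law on $\{0,1\}^n$, when $\varepsilon<1/2$, unless there are exponentially many of them.

## 4 A Condition for Learning without Structural Descriptions

**Definition** A *skeleton* is a rooted binary tree whose leaves are the positions $1,\dots,n$, in any order. A random string has *width* at most $b$ if, for some skeleton, $I(A;A^c)\le b$ whenever $A$ is the set of leaves below a node. It has *linear width* at most $b$ if, for some ordering of the positions, $I(A;A^c)\le b$ for every initial segment $A$.

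For disjoint sets $A,A'$, the chain rule gives

$$I(A\cup A';(A\cup A')^c)\le I(A;A^c)+I(A';A'^c).\tag{1}$$

Thus in an ordering of linear width $b$, an interval has information at most $2b$ with its complement. Deleting positions does not increase the linear width.

**Proposition 2** *Width at most $b$ implies linear width at most $b\log_2n$.*

*Proof.* List the leaves by visiting, at each node, the child with more leaves first. The leaves before a given leaf lie in the subtrees that are passed over when its path from the root enters a second child. Each such step at least halves the number of leaves below. So there are at most $\log_2 n$ such subtrees, and (1) applies. Q.E.D.

**Proposition 3** *Suppose that a joint law factorizes over the cliques of a graph of treewidth $w$, and that each variable has at most $m$ values. Then any set of these variables has width at most $(w+1)\ln m$.*

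*Proof.* Root a tree decomposition, and attach each chosen variable as a new leaf to a bag containing it. Make the tree binary by duplicating bags, remove the branches without chosen variables, and suppress nodes with one child. Given the variables of a bag, the leaves below it are independent of the other leaves. Their mutual information is therefore at most the entropy of the bag. Q.E.D.

This includes every latent tree model. In particular, it includes any stochastic grammar whose sentences of length $n$ share one tree shape, even after an unknown permutation of the positions.

We next show that both the bound on the width and the weaker distance are needed.

**Proposition 4** *Let $\Sigma=\{0,1\}$.*

1. *For $b\le n/10$, learning the laws of width at most $b$ to accuracy $1/100$ requires $\Omega(e^b)$ examples as $b\to\infty$.*
2. *Learning the laws of width at most $\ln2$ within variation distance $1/10$ requires $\Omega(2^n)$ examples.*

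*Proof.* Let $\mu$ be uniform on a random half of a set of $M$ points. After $o(M)$ examples, each unseen point has mass $0$ or $2/M$, with conditional probability $1/2+o(1)$ each. So every estimate has expected variation error at least $1/2-o(1)$. It cannot have error at most $1/10$ with probability $9/10$.

For part 2, take all $2^n$ strings as the points. Then $I(A;A^c)\le n\ln2-H(\mu)=\ln 2$ for every $A$.

For part 1, take $M=2\lfloor e^b/2\rfloor$ strings at pairwise distance at least $1/4$. They can be chosen greedily, because a ball of radius $1/4$ contains at most a fraction $e^{-n/8}$ of all strings. The width is at most $H(\mu)\le b$. If $\bar d(\mu,\nu)\le1/100$, then rounding $\nu$ to the nearest of the $M$ strings gives variation error at most $8/100$. Q.E.D.

## 5 Faithful Codes

Fix an integer $B\ge200$, and put

$$\delta=B^{-2},\qquad\rho=B^4.$$

A *code* for a random string $U$ is a variable $W$ computed from $U$ with fresh randomness. We want short codes such that, once $W$ is known, a little further information cannot move the law of $U$ far.

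**Definition** The code $W$ is *$a$-faithful* if every $V$ jointly distributed with $(U,W)$ satisfies

$$\mathbb E\,\bar d\big(\mathcal L(U\mid W,V),\mathcal L(U\mid W)\big)\le a+I(U;V\mid W)/\rho.$$

**Lemma 5** *Suppose that the laws of $(U,W)$ and $(U',W')$ are within variation distance $\tau$, and that $W'$ is $a$-faithful for $U'$. Then $W$ is $(a+3\tau+1/\rho)$-faithful for $U$.*

*Proof.* Given $V$, couple the two pairs so that the event $E$ that they are equal has probability at least $1-\tau$, and so that $V$ is independent of $(U',W')$ given $(U,W)$. Let $V'=V$ on $E$, and let $V'$ be a new symbol $\bot$ otherwise. Then

$$I(U';V'\mid W')\le\ln2+I(U;V\mid W,1_E)\le1+I(U,1_E;V\mid W)=1+I(U;V\mid W).$$

Put $\pi_w=\mathcal L(U\mid W=w)$ and $\pi'_w=\mathcal L(U'\mid W'=w)$, the latter being arbitrary if it is undefined. We have $\mathbb E\,\mathrm{TV}(\pi_W,\pi'_W)\le2\tau$.

By duality, the quantity to be bounded equals $\mathbb E[f_{W,V}(U)-\mathbb E_{\pi_W}f_{W,V}]$ for some 1-Lipschitz functions $f_{w,v}$ with values in $[0,1]$. Replacing $\pi_W$ by $\pi'_W$ costs at most $2\tau$, and restricting to $E$ costs at most $\tau$. With $f_{w,\bot}=0$, what remains is

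$$\mathbb E\big[f_{W',V'}(U')-\mathbb E_{\pi'_{W'}}f_{W',V'}\big]\le a+I(U';V'\mid W')/\rho.$$

Q.E.D.

Let $t=10\rho^2$. Suppose that $p>t$ positions are divided into $t$ blocks $U_1,\dots,U_t$, each of length at most $2p/t$. Write $U_{-i}$ for the blocks other than $U_i$. For a law $\nu$ and a function $g$, define

$$\mathcal E_\nu(g)=\sum_i\mathbb E_\nu\mathrm{Var}_\nu(g\mid U_{-i}),\qquad D(\nu)=H_\nu(U)-\sum_iH_\nu(U_i\mid U_{-i}).$$

The quantity $D$ is the dual total correlation. The chain rule shows that $0\le D(\nu)\le\sum_iI_\nu(U_i;U_{-i})$.

Put $\eta=\delta^2e^{-\rho}/t$. We call $\nu$ *settled* if

$$\mathrm{Var}_\nu(g)\le4\mathcal E_\nu(g)+\eta\|g\|_\infty^2\quad\text{for all }g.$$

**Lemma 6** *If $\nu$ is settled, then $\bar d(\nu',\nu)\le\delta+\mathrm{KL}(\nu'\|\nu)/\rho$ for every $\nu'$.*

*Proof.* We use the iteration of Aida and Stroock [1]. Let $f$ be 1-Lipschitz with $\mathbb E_\nu f=0$, and put $\Lambda(\lambda)=\mathbb E_\nu e^{\lambda f}\ge1$.

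Let $\delta\le\lambda\le\rho$ and $g=e^{\lambda f/2}$. Changing one block changes $g$ by a factor of at most $e^{\lambda/t}\le1+2\lambda/t$. Hence $\mathrm{Var}(g\mid U_{-i})\le(\lambda/t)^2\,\mathbb E(g^2\mid U_{-i})$, and so $\mathcal E_\nu(g)\le\lambda^2\Lambda(\lambda)/t$. Also $\eta\|g\|^2_\infty\le\delta^2/t\le\lambda^2\Lambda(\lambda)/t$. Since $\nu$ is settled,

$$(1-5\lambda^2/t)\,\Lambda(\lambda)\le\Lambda(\lambda/2)^2.$$

As $5\lambda^2/t\le1/2$, the function $\psi(\lambda)=\lambda^{-1}\ln\Lambda(\lambda)$ satisfies $\psi(\lambda)\le\psi(\lambda/2)+10\lambda/t$.

Starting from $\rho$, halve $\lambda$ until $\lambda<\delta$. At that point $\psi(\lambda)\le\delta/8$ by Hoeffding's lemma. Thus $\psi(\rho)\le\delta/8+20\rho/t\le\delta$. It follows that $\mathbb E_{\nu'}f\le\delta+\mathrm{KL}(\nu'\|\nu)/\rho$, and duality completes the proof. Q.E.D.

The next proposition is an algorithmic variant of Austin's decomposition theorem [3]. The idea of decreasing $D$ by repeated splitting is his.

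**Proposition 7** *Let $U$ have length $p$, linear width at most $B$, and at most $e^B$ letters at each position. Suppose we are given a rational law $\hat\pi$ within variation distance $(pB)^{-c_0}$ of $\mathcal L(U)$, where $c_0$ is a sufficiently large constant. Then we can compute a $14\delta$-faithful code for $U$ with at most $\exp(B^{12})$ values. The expected time is $\exp((pB)^{O(1)})$ times a polynomial in the input length.*

*Proof.* If $p\le t$, take $W=U$. Otherwise, a division into $t$ nearly equal intervals of the unknown ordering has $D(\mathcal L(U))\le2Bt$. By continuity of entropy, exhaustive search finds a division into $t$ blocks of length at most $2p/t$ with $D(\hat\pi)\le3Bt$. Let $\Omega$ be the set of possible strings.

*Splitting.* Start with $\nu=\hat\pi$. Approximate the largest eigenvalue, and a corresponding eigenvector, of the quadratic form $\mathrm{Var}_\nu-4\mathcal E_\nu$ on $\mathbb R^\Omega$. There are two outcomes. Either the eigenvalue is certified to be at most $\eta/|\Omega|$, so that $\nu$ is settled and we stop, or we obtain a function $g$ with

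$$\|g\|_\infty\le1/2,\qquad\mathrm{Var}_\nu(g)\ge4\mathcal E_\nu(g)+\eta/(10|\Omega|).$$

Each entry of $g$ needs only $O(\log(|\Omega|/\eta))$ bits.

In the second case, let $\sigma$ be a bit with $\Pr(\sigma=1\mid U=u)=(1+g(u))/2$, where $U\sim\nu$. Draw $\sigma$ from its marginal law, replace $\nu$ by the conditional law given $\sigma$, and repeat.

Let $\iota=I_\nu(U;\sigma)$. Pinsker's inequality gives $\iota\ge\mathrm{Var}_\nu(g)/2$. Bounding KL divergence by $\chi^2$ divergence, and using $|g|\le1/2$, gives

$$\sum_iI_\nu(U_i;\sigma\mid U_{-i})\le\tfrac43\mathcal E_\nu(g)\le\tfrac13\mathrm{Var}_\nu(g)\le\tfrac23\iota.$$

The expected decrease of $D(\nu)$ in this step is $\iota$ minus the left side, so it is at least $\iota/3$. Hence the expected sum of $\iota$ over all steps is at most $9Bt$. Each step has $\iota\ge\eta/(20|\Omega|)$, so the expected number of steps is $\exp((pB)^{O(1)})$.

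The successive laws form a bounded martingale, and each step lowers their entropy by $\iota$ in expectation. The final, settled law therefore satisfies

$$\mathbb E\,\nu=\hat\pi,\qquad\mathbb E\,\mathrm{KL}(\nu\|\hat\pi)=H(\hat\pi)-\mathbb E\,H(\nu)\le9Bt.$$

*Sampling.* We now use the soft covering argument of Wyner [18]. Put $a=\exp((9Bt+1)/\delta)$. The negative part of $\ln(\nu/\hat\pi)$ has $\nu$-mean at most 1. So by Markov's inequality, the set $\{u:\nu(u)>a\hat\pi(u)\}$ has expected $\nu$-mass at most $\delta$.

Run the splitting process $M=\lceil(a/\delta)^2\rceil$ times independently. Let $\pi'$ be the average of the results $\nu_1,\dots,\nu_M$. Separate each $\nu_w$ into its parts on and off the set just described. The first parts contribute at most $2\delta$ to $\mathbb E\|\pi'-\hat\pi\|_1$. By a variance bound, the second parts contribute at most $\sum_ua\hat\pi(u)/\sqrt M\le\delta$. Thus $\mathrm{TV}(\pi',\hat\pi)\le3\delta$ with probability at least $1/2$. Repeat until this holds. Note that $\ln M\le20Bt/\delta\le B^{12}$.

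Let $W'$ be uniform on $\{1,\dots,M\}$, and let $U'\sim\nu_{W'}$. By Lemma 6, $W'$ is $\delta$-faithful for $U'$. Define the code $W$ by applying the channel $\mathcal L(W'\mid U'=u)$ to $U$, with an arbitrary value if $\pi'(u)=0$. The two joint laws are within variation distance $\mathrm{TV}(\mathcal L(U),\pi')\le4\delta$. Lemma 5 now gives the result. Q.E.D.

## 6 Learning Algorithms

**Definition** A random string $Y$ of length $n\le2^B$ is a *$B$-instance* if it has linear width at most $B$ and at most $e^B$ letters at each position. We fix an ordering which witnesses the width, and call it the *hidden order*.

We first give an algorithm RD which reduces a $B$-instance to a shorter $B^{30}$-instance. We then iterate it, and finally apply the result to grammars.

### 6.1 The Reduction Algorithm RD

Let $r$ be a positive integer with $n\ge rB^2$. Besides $\delta$ and $\rho$, we use the parameters

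$$K=\lfloor n/r\rfloor,\qquad\gamma=B^{-10},\qquad q=r^2B^{14},\qquad q'=(2B^{11}+1)(q+r).$$

RD draws a sample and computes empirical informations, denoted $\hat I$. Let $\tau=(rB)^{-c_1}$. The sample is *accurate* if, on every set of at most $r+q+q'$ positions, the empirical law is within variation distance $\tau$ of the true law.

Choose the constant $c_1$ so large that $2\tau\le\delta$, that Proposition 7 applies to every set of at most $r$ positions, and that every $\hat I$ below has error at most $\xi=B^{-13}$. This is possible by continuity of entropy. Applying codes does not increase variation distance, so the error bound also covers informations involving codes.

The algorithm is shown in Figure 1.

> **Input:** examples of a $B$-instance $Y$, and $r$.
> **Output:** a code $Y'$ for $Y$, and a decoder.
> **Procedure:**
>
> **1. Clusters.** Let $R_K$ be the set of all positions. For $k=K,\dots,1$, choose a *cluster* $C_k\subseteq R_k$ of size $r$ which minimizes
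> $$\max\{\hat I(C_k;Z):Z\subseteq R_k\setminus C_k,\ |Z|\le q\}.$$
> Let its *context* $Z_k$ attain this maximum, and put $R_{k-1}=R_k\setminus C_k$.
>
> **2. Test.** Call $C_k$ *good* if $\hat I(C_k;T\mid Z_k)\le\gamma/3$ for all $T\subseteq R_{k-1}$ with $|T|\le q'$. Do steps 3–5 for each good cluster.
>
> **3. Pieces.** Start with the single *piece* $C_k$. While some piece can be divided into nonempty sets $A,A'$ with $\hat I(A;A'\mid Z_k)\le3\gamma/2$, divide it.
>
> **4. Codes.** For each final piece $P$, compute a code $W_P$ for $Y_P$ by Proposition 7. Different codes use independent randomness.
>
> **5. Selection.** Let $S_k$ consist of the pieces of size greater than $r/B^5$, and write $W^k=(W_P)_{P\in S_k}$. While some piece $P$ has $\hat I(W_P;Y_{Z_k}\mid W^k)\ge3\delta^2/2$, add it to $S_k$.
>
> **6. Termination.** The string $Y'$ has one position for each selected piece $P$, with letter $W_P$. The decoder fills each good cluster independently, using the estimate of $\mathcal L(Y_{C_k}\mid W^k)$. It uses fixed letters at all other positions, and wherever this estimate is undefined.

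**Figure 1: The reduction algorithm RD**

A cluster may be scattered all over the hidden order. Giving it a single position in $Y'$ could therefore destroy the bound on the width. Step 3 prevents this, and step 2 makes the guarantee hold at every cut of the hidden order.

### 6.2 Correctness of RD

In this section the sample is fixed and accurate, and the codes have been constructed. Unless marked with a hat, all informations refer to the true law.

The first $r$ elements of $R_k$ in the hidden order are a candidate in step 1. Hence

$$I(C_k;Z_k)\le B+1.\tag{2}$$

Each addition in step 5 increases $I(W^k;Y_{Z_k})$ by at least $\delta^2$, and this information is at most $B+1$. Consequently

$$|S_k|\le B^5+(B+1)B^4\le3B^5.\tag{3}$$

We first show that the contexts capture nearly all the dependence between clusters, including dependence which no small test could detect.

**Lemma 8** *We have $\sum_kI(C_k;R_{k-1})\le K(B+2)$, and at most $\delta K$ clusters are not good.*

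*Proof.* Divide the hidden order into consecutive intervals $E$ of length $\ell=rB^{14}$, the last one possibly shorter. By the chain rule, $\sum_EH(E)\le H(Y)+Bn/\ell$.

Let $Z_k^*$ consist of the elements of $R_{k-1}$ in the intervals which meet $C_k$. Then $|Z_k^*|\le r\ell=q$. By the choice of $Z_k$,

$$H(C_k\mid Z_k)\le H(C_k\mid Z_k^*)+2\xi\le\sum_EH(C_k\cap E\mid R_{k-1}\cap E)+2\xi.$$

Sum over $k$, and add $H(R_0)\le\sum_EH(R_0\cap E)$. The chain rule within each $E$ gives

$$H(R_0)+\sum_kH(C_k\mid Z_k)\le H(Y)+Bn/\ell+2\xi K.$$

Now $H(Y)=H(R_0)+\sum_kH(C_k\mid R_{k-1})$ and $n\le2rK$. So the numbers $e_k=I(C_k;R_{k-1}\mid Z_k)$ satisfy $\sum_ke_k\le4KB^{-13}$.

Together with (2), this proves the first claim. A cluster which is not good has $e_k\ge\gamma/4$, so there are at most $16KB^{-3}\le\delta K$ of them. Q.E.D.

The following lemma is what allows the reduction to be repeated.

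**Lemma 9** *For every initial segment $G$ of the hidden order, at most $2B^{11}$ good clusters have a piece meeting both $G$ and $G^c$. Consequently, $Y'$ is a $B^{30}$-instance.*

*Proof.* Suppose that $J=2B^{11}+1$ good clusters, with indices $k_1<\dots<k_J$, have such pieces $P_1,\dots,P_J$. Put $A_j=P_j\cap G$, $A'_j=P_j\setminus G$, and

$$T_j=\bigcup_{i\le j}Z_{k_i}\ \cup\ \bigcup_{i<j}P_i,\qquad T_{J+1}=T_J\cup P_J.$$

For $j\le J$ we have $Z_{k_j}\subseteq T_j\subseteq R_{k_j-1}$ and $|T_j|\le q'$. Since $P_j$ was not divided and $C_{k_j}$ is good,

$$I(A_j;A'_j\mid T_j)\ge I(A_j;A'_j\mid Z_{k_j})-I(A_j;T_j\mid Z_{k_j})\ge\gamma-\gamma/2.$$

Let $F(T)=I(G;G^c\mid T)$. For $A\subseteq G$, the chain rule gives

$$F(T)-F(T\cup A)=I(A;G^c\mid T),$$

and the symmetric identity holds for $A\subseteq G^c$. Thus $F$ never increases when $T$ grows. Since $T_{j+1}\supseteq T_j\cup A_j$, we also get $F(T_j)-F(T_{j+1})\ge\gamma/2$. But $0\le F\le F(\emptyset)\le B$. Hence $J\le2B/\gamma=2B^{11}$, a contradiction.

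For the second claim, order the selected pieces by their first elements in the hidden order. Consider a cut of this ordering. Let $G$ end at the first element of the last piece before the cut. The pieces after the cut lie in $G^c$. Each piece before the cut either lies in $G$ or meets both $G$ and $G^c$.

By data processing, the codes of the pieces inside $G$ have information at most $B$ with the codes after the cut. The other codes before the cut add at most their entropy. By (3), the total is at most

$$B+2B^{11}\cdot3B^5\cdot B^{12}\le B^{30}.$$

The bounds on the length and the alphabets of $Y'$ are immediate. Q.E.D.

Next we show that the few selected codes serve for the whole cluster.

**Lemma 10** *Let $C_k$ be good, and put $U=Y_{C_k}$ and $W=W^k$. For every $V$, with $\kappa=I(U;V\mid W)$,*

$$\mathbb E\,\bar d\big(\mathcal L(U\mid W,V),\mathcal L(U\mid W)\big)\le2\Big(17\delta+\frac\kappa\rho+\sqrt{\frac{\kappa}{2B^5}}\Big).$$

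*Proof.* Write $Z=Y_{Z_k}$ and $S=S_k$. The divisions in step 3 form a binary tree, and the two sides of each division have information at most $2\gamma$ given $Z$.

List the pieces of $S$ first. Then list the other pieces in the order obtained by visiting the larger side of each division first. Let $U_{<P}$ be the letters in the pieces before $P$. Let $O_P$ consist of $U_{<P}$ and the letters in all selected pieces other than $P$.

Expand $I(Y_P;O_P\mid Z)$ by the chain rule, taking in turn the siblings along the path from $P$ to the root. Each term is at most the information of the corresponding division, and it vanishes if that sibling contributes nothing to $O_P$. A contributing sibling either contains a selected piece or is a larger side visited earlier. There are at most $|S|+\log_2r$ such siblings. Using (2) and (3), we obtain

$$I(Y_P;O_P\mid Z)\le2\gamma(3B^5+B)\le\delta^2,\qquad I(Y_P;O_P)\le B+2.\tag{4}$$

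For a piece $P$, put $T=(W,U_{<P})$ and $\kappa_P=I(Y_P;V\mid T)$. Then $\sum_P\kappa_P=\kappa$. Apart from a possible coordinate $W_P$, the variable $T$ is computed from $O_P$ with independent randomness. So (4) gives

$$I(Y_P;T\mid W_P)\le B+2\le\delta\rho.\tag{5}$$

Define

$$Q_P(W)=\sum_w\Pr(W_P=w\mid W)\,\mathcal L(Y_P\mid W_P=w),\qquad\Delta_P=\mathbb E\,\bar d\big(\mathcal L(Y_P\mid T,V),Q_P(W)\big).$$

Suppose first that $P\in S$. Then $Q_P(W)=\mathcal L(Y_P\mid W_P)$. Faithfulness, applied to the variable $(T,V)$, and (5) give $\Delta_P\le15\delta+\kappa/\rho$.

Suppose next that $P\notin S$. We make three replacements.

1. Replace $\mathcal L(Y_P\mid T,V)$ by $\mathcal L(Y_P\mid T)$. By Pinsker's inequality, this costs at most $\sqrt{\kappa_P/2}$.
2. Replace $\mathcal L(Y_P\mid T)$ by $\sum_w\Pr(W_P=w\mid T)\,\mathcal L(Y_P\mid W_P=w)$. By convexity, faithfulness and (5), this costs at most $15\delta$.
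3. Replace the weights $\Pr(W_P=w\mid T)$ by $\Pr(W_P=w\mid W)$. By the stopping rule of step 5 and by (4),
$$I(W_P;U_{<P}\mid W)\le I(W_P;Z\mid W)+I(W_P;T\mid Z)\le2\delta^2+\delta^2.$$
So by Pinsker's inequality, this costs at most $2\delta$.

Thus $\Delta_P\le17\delta+\sqrt{\kappa_P/2}$. Pieces outside $S$ have size at most $r/B^5$, so the Cauchy–Schwarz inequality gives

$$\sum_{P\notin S}\frac{|P|}{r}\sqrt{\kappa_P/2}\le\sqrt{\kappa/(2B^5)}.$$

By Lemma 1, the expected distance from $\mathcal L(U\mid W,V)$ to $\bigotimes_PQ_P(W)$ is at most half the claimed bound. By convexity, the same holds for $\mathcal L(U\mid W)$. The triangle inequality completes the proof. Q.E.D.

**Theorem 11** *If the sample is accurate, then $Y'$ is a $B^{30}$-instance of length $n'\le3B^5n/r$. If the decoder is applied to a string with law $\nu'$, its output law $\nu$ satisfies*

$$\bar d(\mathcal L(Y),\nu)\le\frac1{2B}+3B^5\,\bar d(\mathcal L(Y'),\nu').$$

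*The last term is taken to be zero if $n'=0$.*

*Proof.* The first statement follows from Lemma 9 and (3).

In the rest of the proof, $k$ ranges over the good clusters. Put $U_k=Y_{C_k}$, $U=(U_k)_k$, and $\kappa_k=I(U_k;Y',U_{<k}\mid W^k)$. The codes use independent randomness, so $I(U;Y')\le\sum_kI(U_k;W^k)$. By Lemma 8,

$$\sum_k\kappa_k=\sum_kH(U_k\mid W^k)-H(U\mid Y')\le\sum_kH(U_k)-H(U)\le K(B+2).$$

Suppose that we decode the true string $Y'$ using the true laws $\mathcal L(U_k\mid W^k)$. Lemmas 1 and 10 give a coupling with $Y$ in which the expected number of differing letters in good clusters is at most

$$2r\sum_k\Big(17\delta+\frac{\kappa_k}\rho+\sqrt{\frac{\kappa_k}{2B^5}}\Big)\le38\delta n.$$

The other clusters contain at most $\delta n$ positions, and $|R_0|<r\le\delta n$. Using the estimated laws changes the output in a cluster with probability at most $2\tau\le\delta$. The total distance is at most $41\delta\le1/(2B)$.

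Finally, each position of $Y'$ affects only one cluster. If two inputs of the decoder differ in $j$ positions, its outputs can therefore be coupled to differ in at most $rj$ positions. Since $rn'\le3B^5n$, the theorem follows. Q.E.D.

### 6.3 Time Complexity of RD

**Theorem 12** *A sample of size $\exp((rB)^{O(1)})\ln(2/\zeta)$ is accurate with probability at least $1-\zeta$. On an accurate sample, the expected running times of RD, of its encoder and of its decoder are at most $\exp((rB)^{O(1)})$ times a polynomial in the sample size.*

*Proof.* Let $s=r+q+q'=(rB)^{O(1)}$. Since $n\le2^B$, there are $\exp(O(sB))$ sets of at most $s$ positions, and each carries at most $e^{sB}$ strings. Hoeffding's inequality and a union bound give the sample size.

Steps 1–3 search over these sets, and step 4 uses Proposition 7. Steps 5 and 6 work with tables of size $\exp((rB)^{O(1)})$. All probabilities are rational, and logarithms are needed only to inverse polynomial accuracy. Q.E.D.

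### 6.4 Learning with an Unknown Skeleton

**Theorem 13** *There are a constant $c$ and an algorithm with the following property. Given $\Sigma$, $n\ge2$, $b\ge1$, $\varepsilon>0$ and an integer $L\ge1$, it learns the laws on $\Sigma^n$ of width or linear width at most $b$ to accuracy $\varepsilon$ in time*

$$\exp\big(n^{c/L}\beta^{c^L}\big),\qquad\beta=\max\{200,\ b\log_2n,\ \ln|\Sigma|,\ 1/\varepsilon\}.$$

*Proof.* Put $B_0=\lceil\beta\rceil$, $B_{j+1}=B_j^{30}$ and $r=\lceil n^{1/L}\rceil B_L$. By Proposition 2, the target is a $B_0$-instance.

At stage $j$ we have a $B_j$-instance of length $n_j$. Its examples are obtained by passing fresh examples of the target through the encoders already built.

If $n_j<rB_j^2$, there are at most $\exp(rB_j^3)$ possible strings. We then use the empirical law of a sample large enough to give variation error at most $1/B_j$. Otherwise we run RD, learn the new instance to accuracy $1/B_{j+1}$, and apply the decoder. By Theorem 11, the resulting error is at most

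$$1/(2B_j)+3B_j^5/B_j^{30}\le1/B_j.$$

For $j<L$, a reduction gives $n_{j+1}\le3B_j^5n_j/r\le n_j/n^{1/L}$. So the recursion ends by stage $L$, and the final error is at most $1/B_0\le\varepsilon$.

Give each sample failure probability at most $1/(20(L+1))$. By Theorem 12, the expected time spent before any sample fails is $\exp((rB_L)^{O(1)})$. Stop the algorithm after twenty times this bound. It then succeeds with probability at least $9/10$. Since $B_L=B_0^{30^L}$, the time has the stated form. Q.E.D.

**Corollary 14** *If $b$, $\ln|\Sigma|$ and $1/\varepsilon$ are $n^{o(1)}$, the laws of width at most $b$ are learnable to accuracy $\varepsilon$ in time $\exp(n^{o(1)})$. If they are polylogarithmic in $n$, the time is $\exp(n^{O(1/\log\log n)})$. For a binary alphabet and fixed $\varepsilon\le1/100$, learning in time $\exp(n^{o(1)})$ is possible only if $b\le n^{o(1)}$.*

*Proof.* Take $L=\max\{1,\lfloor\frac12\log_c(\ln n/\ln\beta)\rfloor\}$. If $\beta=n^{o(1)}$, then $L\to\infty$, and eventually $c^L\ln\beta\le c^{-L}\ln n$. The time is therefore $\exp(n^{O(1/L)})$. In the polylogarithmic case, $L=\Theta(\log\log n)$. The last statement follows from Proposition 4. Q.E.D.

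By Proposition 3, the corollary applies to the observed variables of any graphical model with treewidth $n^{o(1)}$ and $\exp(n^{o(1)})$ states per variable. The graph is unknown, and there may be any number of hidden variables.

### 6.5 Application to Context-Free Grammars

Consider a stochastic context-free grammar in Chomsky normal form with $m$ nonterminals. Represent a structural description of a sentence of length $n$ by its $2n-1$ *items*. These are the span $(i,j)$ of each internal node, and the position and letter of each leaf. The distance between two descriptions is the fraction of the items of one which are absent from the other. We define the earth mover's distance accordingly.

**Theorem 15** *Suppose that $\ln m$, $\ln|\Sigma|$ and $1/\varepsilon$ are $n^{o(1)}$, and that length $n$ has positive probability. Given $m$, the law of the structural description, conditioned on length $n$, is learnable from its examples to accuracy $\varepsilon$ in time $\exp(n^{o(1)})$.*

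*Proof.* List the items in preorder, visiting the child with the smaller span first and breaking ties to the left. This gives a string of length $N=2n-1$ over an alphabet of size at most $n^2+n|\Sigma|$.

At any point of the traversal, at most $\log_2n+1$ subtrees are waiting to be visited. Given the spans and nonterminals of their roots, these subtrees are independent of the items already listed. Hence the string has linear width at most $(\log_2n+1)\ln(mn^2+1)$. Learn its law to accuracy $\varepsilon/2$ by Theorem 13, choosing $L$ as in Corollary 14.

Given a generated string, use dynamic programming over spans to find a structural description containing as many of its items as possible. Suppose that the generated string differs in $h$ positions from the list of a true description. Then both descriptions contain at least $N-h$ of the at most $N$ generated items. They therefore share at least $N-2h$ items, and the error at most doubles. Q.E.D.

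## 7 Examples

The following informal examples show what RD does. They are not used in the proofs.

### 7.1 Scrambled Copies

Let the string consist of independent random bits, each written twice at unknown positions. Step 1 chooses clusters which separate few pairs. Step 3 divides a cluster into its complete pairs and the leftover positions. The decoder fills each complete pair with a random repeated bit. Errors can occur only in the separated pairs, which form a fraction $O(B/r)$ of all pairs.

### 7.2 Agreement

Let all letters be noisy copies of one hidden feature. Any set of positions is acceptable as a cluster, and all its letters are correlated. A test of unconditional dependence would keep the cluster as one piece, however scattered it is. But the context $Z_k$ reveals the feature, so step 3 divides the cluster into single letters. Step 5 keeps just enough of them to estimate the feature.

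### 7.3 Parity

Let the string be uniform subject to one parity constraint on half of its positions. RD detects no dependence and outputs a nearly uniform generator. This is correct, because changing one letter repairs the constraint. Lemma 8 shows in general that a string of small width has too few undetected constraints to matter. Constraints whose repair would change many letters are dealt with at later stages, where they concern fewer positions.

## 8 Concluding Remarks

We have shown that the existence of a fixed skeleton of small width is enough for learning from positive examples in subexponential time, when error is measured by the fraction of changed letters. Two questions remain open here. One is whether polylogarithmic width allows quasi-polynomial time when the skeleton is unknown. The other is whether the method extends to unseen skeletons which vary from one example to the next.

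We finish by comparing the result with earlier work. Sakakibara [16] identifies reversible grammars exactly, in the limit, from arbitrary positive structural presentations. Our criterion is approximate and needs random examples. In exchange, it has a finite sample bound and dispenses with the normal form. When the skeleton is fixed, it also dispenses with structural descriptions. Spectral methods learn stochastic grammars from skeletal trees in polynomial time under conditions on singular values [6], which Theorem 15 does not need.

Trees and graphs of bounded treewidth can be learned efficiently when all variables are observed [5, 13]. For latent trees, polynomial-time algorithms are known for two states [8] and for nonsingular transition matrices [12]. The latter paper, by Mossel and Roch, is the closest in its aims. It shows that without nonsingularity, learning in variation distance is as hard as parity with noise. Theorem 13 covers these singular models in the earth mover's distance, as well as laws with no small hidden-state representation.

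Estimation of processes in $\bar d$ goes back to Ornstein and Weiss [14], where the order of the variables is known. Statistical rates in Wasserstein distance for graphical models are studied in [4]. Sharan et al. [17] use a bound on the information between past and future to obtain good average prediction in a known order. Lemma 8 is an entropy count of a similar kind.

Proposition 7 builds on the decomposition of Austin [3], and step 5 is a form of the conditioning argument in [15]. The main new ingredient is the construction in steps 1–3. By Lemma 9 it preserves a bound on the width in an unknown order, and so allows the reduction to be iterated.
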